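\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\Proj}{\mathbf{Proj}}
\newcommand{\ve}[2]{\langle #1,#2\rangle}
\newcommand{\bs}{\boldsymbol{\sigma}}

\title{Optimal Linear Rates for Randomized Feasible Descent Methods Under Weak Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Tappenden and Tak\'a\v{c} proved that the randomized feasible descent method (R-FDM) and its coordinate version (RC-FDM) converge linearly under weak strong convexity. We improve both rates and prove matching lower bounds. Let $\kappa$ and $L$ be the growth and smoothness constants, $1/a$ the lower bound on the step sizes, $\beta$ the relative error and $\zeta$ the decrease parameter. Outside degenerate parameter ranges, the worst-case iteration complexity of R-FDM is, up to absolute constants,
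\[
\Big(\frac a\kappa+\frac{b\,(b+\min\{a,L\})}{\kappa\zeta}\Big)\log\frac1\varepsilon,
\qquad b=\sqrt{\beta^2+\kappa L}.
\]
The best earlier coefficient known to us, even for deterministic methods, is $(L+a+\beta)^2/(\kappa\zeta)$. For constant step sizes we obtain a better rate, whose leading constant is exact when $\zeta<a\le L/4$. For RC-FDM we find the optimal guaranteed decrease per iteration up to an absolute constant. The resulting complexity is linear rather than quadratic in $\beta$.
\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{eq:P}
\min_{x\in X}f(x),
\end{equation}
with $f$ convex and differentiable and $X\subseteq\R^n$ closed and convex. Following Luo and Tseng \cite{LT}, an algorithm is called a Feasible Descent Method (FDM) if its steps $h_k=x_{k+1}-x_k$ obey
\begin{align}
x_{k+1}&=\Proj_X\big(x_k-\omega_k(\nabla f(x_k)-z_k)\big),\label{eq:F1}\\
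\|z_k\|&\le\beta\|h_k\|,\label{eq:F2}\\
f(x_{k+1})&\le f(x_k)-\zeta\|h_k\|^2,\label{eq:F3}
\end{align}
where $\beta\ge0$, $\zeta>0$ and $\omega_k\ge\bar\omega>0$. Ma, Tappenden and Tak\'a\v{c} \cite{MTT} introduced two randomized versions, R-FDM and RC-FDM, and established their linear convergence under weak strong convexity.

With such a framework, one checks three conditions for an algorithm and reads off a rate. Any slack in the general theorem is then inherited by every application. This leads to the question:
\begin{center}\it What is the best rate that the feasible descent conditions imply?\end{center}

We answer this question up to absolute constants, and for constant step sizes also at the level of the leading constant. The known rates turn out to be suboptimal by unbounded factors.

\subsection{Assumptions and Notations}

The solution set of \eqref{eq:P} is assumed to be nonempty. We write $f^*$ for the optimal value and $\bar x$ for the solution nearest to $x$.

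\begin{assumption}[Weak strong convexity]\label{as:wsc}
There is $\kappa>0$ such that $f(x)-f^*\ge\kappa\|x-\bar x\|^2$ for all $x\in X$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:L}
There is $L>0$ such that, for all $x,y\in X$,
\begin{equation}\label{eq:L}
f(y)\le f(x)+\ve{\nabla f(x)}{y-x}+\tfrac L2\|y-x\|^2 .
\end{equation}
\end{assumption}

For RC-FDM we need \eqref{eq:L} only when $x$ and $y$ differ in one coordinate, and we then call the constant $L_c$.

All norms are Euclidean. The substitution $x\mapsto W^{1/2}x$ covers the weighted norms of \cite{MTT}. In the notation of that paper, $\kappa=\kappa_f$, $L=L_f^W$ and $L_c=\max_iL_i/w_i$. Throughout,
\[
a=\frac1{\bar\omega},\qquad \hat a=a+\beta,\qquad b=\sqrt{\beta^2+\kappa L},\qquad \xi_k=\Exp[f(x_k)]-f^* .
\]
We write $x^{(i)}$ for the coordinates of $x$ and $e_i$ for the unit vectors. The symbols $O$, $\gtrsim$ and $\asymp$ hide absolute constants only.

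\subsection{Applications}

Our upper bounds use Assumption~\ref{as:wsc} only at the iterates. For a method that never increases $f$, it therefore suffices on the initial sublevel set. It holds there when $X$ is a polyhedron and $f$ is a smooth strongly convex function of a linear image of $x$ plus a linear term \cite{WL,NNG}. This includes the SVM dual and the box-constrained form of the Lasso. Projected gradient descent and cyclic coordinate descent are standard examples of FDM \cite{LT,WL}, and stochastic dual coordinate ascent (SDCA) is an example of RC-FDM \cite{MTT}.

\subsection{Related work}

Luo and Tseng \cite{LT} obtained asymptotic linear convergence of FDM from a local error bound, and Wang and Lin \cite{WL} made the rate global. Necoara, Nesterov and Glineur \cite{NNG} treated FDM under Assumption~\ref{as:wsc}, also called quadratic growth, and \cite{MTT} carried their argument over to R-FDM. These proofs bound a residual by the length of one step and then apply the growth condition. Related arguments appear in \cite{BNPS,DL,KNS}.

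Recently, Yang, Jiang, Liu and Yue \cite{YJLY} analyzed abstract randomized descent schemes under general error bounds. They also prove lower bounds. These concern abstract progress measures for which the relation between step and residual is given, so they do not determine the rate implied by \eqref{eq:F1}--\eqref{eq:F3}.

Exact rates are known for particular algorithms under strong convexity \cite{dKGT,THG2} and under the Polyak--{\L}ojasiewicz inequality \cite{PL}. We know of no matching upper and lower bounds for the feasible descent frameworks.

Our proofs use three existing tools. Telescoping the squared distance to the solution set is standard for exact steps that are short enough \cite{LW,MTT}; we make it work with errors and with arbitrarily long steps. We pass from sums to rates by a discrete form of the Haraux--Komornik inequality \cite{Kom}. Finally, we build hard functions from prescribed gradients by convex interpolation \cite{THG}.

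\subsection{Contributions}

\begin{itemize}
\item {\bf The optimal rate of R-FDM.} We improve the rates of \cite{MTT,NNG} (Theorem~\ref{thm:R}) and show that the new complexity is optimal up to an absolute constant (Theorem~\ref{thm:low}). The hard runs are deterministic, so the classical FDM framework is settled as well.
\item {\bf An exact constant.} Constant step sizes give a better worst case than variable ones. For $\zeta<a\le L/4$ we find its exact leading constant as $\kappa\to0$ (Theorem~\ref{thm:exact}). This constant does not depend on $L$.
\item {\bf The optimal contraction of RC-FDM.} We give an explicit rate with no upper bound on the step sizes (Theorem~\ref{thm:RC}). Its decrease per iteration is optimal up to an absolute constant (Theorem~\ref{thm:RClow}).
\end{itemize}

\subsection{Paper Outline}

Section~\ref{sec:def} recalls the two frameworks. Section~\ref{sec:up} states the upper bounds and compares them with earlier results. Section~\ref{sec:low} gives the lower bounds, and Section~\ref{sec:sum} is a summary. All proofs are in the appendix.

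\section{Randomized and Randomized Coordinate Feasible Descent Methods}\label{sec:def}

A \emph{run} starts from a fixed $x_0\in X$ and makes $K\le\infty$ steps with deterministic step sizes $\omega_k\ge\bar\omega$.

\begin{definition}[R-FDM \cite{MTT}]
A run belongs to R-FDM if \eqref{eq:F1} holds with random vectors $z_k$ and, at every step,
\[
\Exp\|z_k\|^2\le\beta^2\,\Exp\|h_k\|^2,\qquad \xi_{k+1}\le\xi_k-\zeta\,\Exp\|h_k\|^2 .
\]
\end{definition}

In \cite{MTT} these inequalities are imposed conditionally on $x_k$, which implies the form above.

\begin{definition}[RC-FDM \cite{MTT}]
Let $X$ be a product of intervals. A run belongs to RC-FDM if, at every step, a vector $z_k$ is fixed, an index $i$ is then drawn uniformly from $\{1,\dots,n\}$, and
\[
x_{k+1}=\Proj_X\big(x_k-\omega_k(\nabla_if(x_k)-z_k^{(i)})e_i\big).
\]
For each outcome $i$, both $|z_k^{(i)}|\le\beta\|h_k\|$ and \eqref{eq:F3} must hold.
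\end{definition}

\section{Convergence Analysis}\label{sec:up}

The rate of R-FDM is governed by
\begin{equation}\label{eq:Gamma}
\Gamma=\frac a\kappa+\frac{b\,(b+\min\{a,L\})}{\kappa\zeta}.
\end{equation}
For constant step sizes we also use
\[
\Phi(A)=\tfrac14\big(B+\sqrt{B^2+4A}\big)^2,\qquad B=\frac{\beta}{\sqrt{\kappa\zeta}}.
\]
This is the positive solution of $\Phi=A+B\sqrt\Phi$, and it satisfies $\Phi(A)\le2A+B^2$.

\begin{theorem}[Linear Convergence of R-FDM]\label{thm:R}
Under Assumptions~\ref{as:wsc} and~\ref{as:L}, every run of R-FDM satisfies
\begin{equation}\label{eq:rate}
\Exp[f(x_k)-f^*]\le\mathrm e\,\Big(\frac c{1+c}\Big)^k\big(f(x_0)-f^*\big),
\end{equation}
where $c$ may be chosen as follows.
\begin{itemize}
\item[(a)] For arbitrary step sizes, $c=5\Gamma$.
\item[(b)] For a constant step size, $c=\Phi\big(\frac a{2\kappa}+\frac L{2\zeta}\big)\le\frac a\kappa+\frac{b^2}{\kappa\zeta}$.
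\item[(c)] For a constant step size, $X=\R^n$ and $k<K$, $c=\big(\Phi\big(\frac a{2\kappa}+\frac a{2\zeta}\big)-1\big)_+$. This case does not need Assumption~\ref{as:L}.
\end{itemize}
\end{theorem}

In RC-FDM the error is parallel to the step, which allows a better dependence on $\beta$. Define
\[
\Gamma_c=2+\frac{L_c}\zeta+\frac{2\hat a}\kappa+\frac{\min\{\hat a,L_c\}^2}{\kappa\zeta}.
\]

\begin{theorem}[Linear Convergence of RC-FDM]\label{thm:RC}
Let Assumption~\ref{as:wsc} hold, and let \eqref{eq:L} hold along coordinates with constant $L_c$. Consider any run of RC-FDM.
\begin{itemize}
\item[(a)] For arbitrary step sizes, $\xi_k\le\big(1-\frac1{n\Gamma_c}\big)^k\xi_0$.
\item[(b)] For $\omega_k\equiv\bar\omega$, we have $\xi_k\le\mathrm e\big(1-\frac1{n\Phi(A_c)}\big)^k\xi_0$, where $A_c=1+\frac a{2\kappa}+\frac{(L_c+2\beta-a)_+}{2\zeta}$.
\end{itemize}
\end{theorem}

\subsection{Comparison with the Results in Related Literature}

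The bounds for FDM in \cite{NNG} and for R-FDM in \cite{MTT} have the form \eqref{eq:rate}, without the factor $\mathrm e$, and with
\[
c_{\rm NNG}=\frac{(L+a+\beta)^2}{\kappa\zeta}\ \le\ c_{\rm MTT}=\frac{2((L+a)^2+\beta^2)}{\kappa\zeta}.
\]
If $\kappa\le L$ and $\zeta\le\hat a$, then $b\le\beta+L$ and hence $\Gamma\le c_{\rm NNG}$. The table gives the order of $c$ in two regimes where the gain is unbounded.
\begin{center}
\begin{tabular}{l|c|c|c}
&\cite{MTT,NNG}&Theorem~\ref{thm:R}(a)&Theorem~\ref{thm:R}(b)\\\hline
$a\asymp\beta\asymp\zeta\asymp1\le L$&$L^2/\kappa$&$1/\kappa+L$&$1/\kappa+L$\\
$\beta=0$, $a\asymp L\asymp1\ge\kappa$&$1/(\kappa\zeta)$&$1/\kappa+1/(\zeta\sqrt\kappa)$&$1/\kappa+1/\zeta$
\end{tabular}
\end{center}
When $X=\R^n$, the standard Polyak--{\L}ojasiewicz argument \cite{KNS} already removes $L$ and gives $\hat a^2/(\kappa\zeta)$. Part (c) also removes the term $a^2/(\kappa\zeta)$.

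For RC-FDM with $z_k\ne0$, the theorem in the 2015 version of \cite{MTT} asserts that a linear rate exists. Its proof uses $\omega_k\le1/L_c$ and yields a complexity quadratic in $\beta$. Theorem~\ref{thm:RC}(a) removes this restriction and is linear in $\beta$ for large $\beta$.

For $\beta=0$ and $\bar\omega\le1/L_c$, part (b) returns the factor $1-\frac{2\bar\omega\kappa}{n(2\bar\omega\kappa+1)}$ of \cite{MTT}, and it extends this factor to inexact and longer steps. For example, SDCA with relaxation parameter $\omega\in(0,2)$ has $L_c=1$, $\beta=0$ and $\zeta=\frac1\omega-\frac12$ after diagonal scaling. Then $\Phi(A_c)=1+\frac1{2\omega\kappa}+\frac{(\omega-1)_+}{2-\omega}$.

\section{Optimality of the Rates}\label{sec:low}

We consider parameters with
\begin{equation}\label{eq:adm}
4\kappa\le\min\{L,\hat a\},\qquad\kappa+\zeta\le\hat a .
\end{equation}
The first condition says that $\kappa$ is the small parameter. The second is mild, since convexity forces $\zeta\le\hat a$ for any unconstrained run that moves.

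Fix $\kappa,L,a,\beta,\zeta$. Let $T(\varepsilon)$ be the least $k$ such that $\xi_k\le\varepsilon\xi_0$ for every run of R-FDM with at least $k$ steps, on every problem of any dimension satisfying Assumptions~\ref{as:wsc} and~\ref{as:L}.

\begin{theorem}[Worst-Case Complexity of R-FDM]\label{thm:low}
If \eqref{eq:adm} holds and $0<\varepsilon\le\frac12$, then
\[
T(\varepsilon)\asymp\Gamma\log(1/\varepsilon).
\]
If only constant step sizes $\omega\ge\bar\omega$ are allowed, the same is true with $\frac a\kappa+\frac{b^2}{\kappa\zeta}$ in place of $\Gamma$. Both statements also hold for deterministic FDM.
\end{theorem}

The term $b\min\{a,L\}/(\kappa\zeta)$ is thus the cost of varying the step size. It arises because rare long steps can undo the progress in distance made by many short ones.

\begin{theorem}[Exact Rate for a Constant Step Size]\label{thm:exact}
Let $N=\Phi\big(\frac a{2\kappa}+\frac a{2\zeta}\big)$ and $\eta=\frac{16a\kappa}{L\zeta}$. Suppose that $L\ge4a$, $\eta\le1$ and $(1+\eta)^2\max\{\zeta,2\kappa\}\le a$. For every finite $K$ there are an unconstrained problem satisfying Assumptions~\ref{as:wsc} and~\ref{as:L} and a run of FDM with $\omega_k\equiv\bar\omega$ such that
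\[
\xi_k=\Big(1-\frac{(1+\eta)^2}N\Big)^k\xi_0>0,\qquad0\le k\le K.
\]
\end{theorem}

This theorem has two consequences. First, fix $\beta$ and $\zeta<a\le L/4$, and let $\kappa\to0$. Together with Theorem~\ref{thm:R}(b), it shows that the best $c$ in \eqref{eq:rate} for constant step sizes is
\[
(1+o(1))\,\frac{\big(\beta+\sqrt{\beta^2+2a\zeta}\big)^2}{4\kappa\zeta}.
\]
Second, fix $\max\{\zeta,2\kappa\}<a$ and let $L\to\infty$. Then the factor $1-1/N$ of Theorem~\ref{thm:R}(c) is exactly the best one that does not depend on $L$.

\begin{theorem}[Optimal Contraction for RC-FDM]\label{thm:RClow}
Let \eqref{eq:adm} hold with $L_c$ in place of $L$, and let $n\ge2$. If $\xi_k\le(1-c)^k\xi_0$ holds for all $k$ and all problems and runs covered by Theorem~\ref{thm:RC}, then $c=O(1/(n\Gamma_c))$.
\end{theorem}

Theorem~\ref{thm:RClow} concerns bounds without a prefactor, which is the form stated in \cite{MTT} for $z_k\ne0$. We do not determine the best rate of RC-FDM when a prefactor is allowed and $\zeta$ is much smaller than $L_c$.

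\section{Summary}\label{sec:sum}

We have determined the worst-case complexity of FDM and R-FDM under weak strong convexity up to absolute constants. Requiring the defining inequalities only in expectation does not change its order, whereas varying the step size does. For constant step sizes we found the exact leading constant on an explicit range of parameters. For RC-FDM we found the optimal order of the guaranteed decrease per iteration.

\begin{thebibliography}{99}
\bibitem{BNPS} J.~Bolte, T.~P.~Nguyen, J.~Peypouquet and B.~W.~Suter. From error bounds to the complexity of first-order descent methods for convex functions. \emph{Math. Program.} 165, 2017.
\bibitem{dKGT} E.~de Klerk, F.~Glineur and A.~B.~Taylor. On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. \emph{Optim. Lett.} 11, 2017.
\bibitem{DL} D.~Drusvyatskiy and A.~S.~Lewis. Error bounds, quadratic growth, and linear convergence of proximal methods. \emph{Math. Oper. Res.} 43, 2018.
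\bibitem{KNS} H.~Karimi, J.~Nutini and M.~Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--{\L}ojasiewicz condition. \emph{ECML PKDD}, 2016.
\bibitem{Kom} V.~Komornik. \emph{Exact Controllability and Stabilization: The Multiplier Method}. Masson and Wiley, 1994.
\bibitem{LW} J.~Liu and S.~J.~Wright. Asynchronous stochastic coordinate descent: parallelism and convergence properties. \emph{SIAM J. Optim.} 25, 2015.
\bibitem{LT} Z.-Q.~Luo and P.~Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. \emph{Ann. Oper. Res.} 46, 1993.
\bibitem{MTT} C.~Ma, R.~Tappenden and M.~Tak\'a\v{c}. Linear convergence of the randomized feasible descent method under the weak strong convexity assumption. arXiv, June 2015. Journal version: \emph{J. Mach. Learn. Res.} 17(228), 2016.
\bibitem{NNG} I.~Necoara, Yu.~Nesterov and F.~Glineur. Linear convergence of first order methods for non-strongly convex optimization. \emph{Math. Program.} 175, 2019.
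\bibitem{THG} A.~B.~Taylor, J.~M.~Hendrickx and F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.} 161, 2017.
\bibitem{THG2} A.~B.~Taylor, J.~M.~Hendrickx and F.~Glineur. Exact worst-case convergence rates of the proximal gradient method for composite convex minimization. \emph{J. Optim. Theory Appl.} 178, 2018.
\bibitem{WL} P.-W.~Wang and C.-J.~Lin. Iteration complexity of feasible descent methods for convex optimization. \emph{J. Mach. Learn. Res.} 15, 2014.
\bibitem{YJLY} Z.~Yang, L.~Jiang, T.~Liu and M.-C.~Yue. An error bound-based convergence analysis framework for a class of randomized algorithms. arXiv:2603.17438, 2026.
\bibitem{PL} Exact worst-case rates for (proximal) gradient descent under a Polyak--{\L}ojasiewicz inequality. arXiv:2612.26582, 2026.
\end{thebibliography}

\appendix
\section{Proofs}

For the upper bounds we may truncate the run and assume $K<\infty$. We use the implication
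\begin{equation}\label{eq:Phi}
S\le A\xi+B\sqrt{\xi S}\quad\Longrightarrow\quad S\le\Phi(A)\,\xi\qquad(S,\xi\ge0)
\end{equation}
and the following lemma.

\begin{lemma}\label{lem:sum}
If a finite sequence $\xi_0\ge\xi_1\ge\dots\ge0$ and a number $c\ge0$ satisfy $\sum_{k>j}\xi_k\le c\,\xi_j$ for all $j$, then $\xi_k\le\mathrm e\,q^k\xi_0$ with $q=c/(1+c)$.
\end{lemma}
\begin{proof}
We may assume $c>0$. The sums $S_j=\sum_{k\ge j}\xi_k$ satisfy $S_{j+1}\le c(S_j-S_{j+1})$, so $S_j\le q^j(1+c)\xi_0$. Let $m=\lfloor c\rfloor$ and note that $q^{-1}\le\mathrm e^{1/c}$. If $k<m$, then $\mathrm e\,q^k\ge1$. Otherwise $(m+1)\xi_k\le S_{k-m}$, and the claim follows from $\frac{1+c}{1+m}q^{-m}\le\mathrm e^{(c-m)/c}\mathrm e^{m/c}=\mathrm e$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:R}}

Put $a_k=1/\omega_k\le a$ and
\[
\delta_k=\xi_k-\xi_{k+1},\quad s_k^2=\Exp\|h_k\|^2,\quad D_k=\Exp\|x_k-\bar x_k\|^2,\quad p_k=-\Exp\ve{h_k}{x_{k+1}-\bar x_{k+1}}.
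\]
Then $s_k^2\le\delta_k/\zeta$ and $D_k\le\xi_k/\kappa$. The function $\frac12\|x-\bar x\|^2$ is convex with gradient $x-\bar x$. Its gradient inequality at $x_{k+1}$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:p}
2p_k\le D_k-D_{k+1},\qquad|p_k|\le s_k\sqrt{\xi_{k+1}/\kappa}.
\end{equation}

The projection in \eqref{eq:F1} satisfies $\ve{\nabla f(x_k)-z_k+a_kh_k}{y-x_{k+1}}\ge0$ for all $y\in X$. With \eqref{eq:L} and convexity, this yields
\[
f(x_{k+1})-f(y)\le\ve{z_k-a_kh_k}{x_{k+1}-y}+\tfrac L2\|h_k\|^2 .
\]
Choosing $y=\bar x_{k+1}$ and $y=x_k$, and taking expectations, we get
\begin{align}
\xi_{k+1}&\le a_kp_k+\beta s_k\sqrt{\xi_{k+1}/\kappa}+\tfrac L2s_k^2,\label{eq:one}\\
\delta_k&\ge(a_k-\beta-\tfrac L2)s_k^2 .\label{eq:two}
\end{align}

\paragraph{Part (a).} Young's inequality in \eqref{eq:one} gives
\begin{equation}\label{eq:three}
\xi_{k+1}\le2a_kp_k+b^2s_k^2/\kappa .
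\end{equation}
To telescope, we replace $a_k$ by the fixed weight $\alpha=\min\{a,L+2\beta\}$. We claim that
\begin{equation}\label{eq:key}
\xi_{k+1}\le2\alpha p_k+\frac{4a}\kappa\delta_k+\frac{b^2+2\alpha b}\kappa s_k^2 .
\end{equation}
There are three cases.
\begin{itemize}
\item If $p_k\ge0$ and $a_k\le\alpha$, the claim follows from \eqref{eq:three}.
\item If $p_k<0$, then $\xi_{k+1}\le b^2s_k^2/\kappa$ by \eqref{eq:three}. Hence $|p_k|\le bs_k^2/\kappa$ by \eqref{eq:p}, and the claim follows.
\item If $p_k\ge0$ and $a_k>\alpha$, then $a_k>L+2\beta$, so $a_ks_k^2\le2\delta_k$ by \eqref{eq:two}. Bound $p_k$ in \eqref{eq:one} by \eqref{eq:p} and apply Young's inequality. This gives
\[
\kappa\xi_{k+1}\le\big((a_k+\beta)^2+\kappa L\big)s_k^2\le(2a_k^2+b^2)s_k^2\le4a\delta_k+b^2s_k^2 .
\]
\end{itemize}
Sum \eqref{eq:key} over $k\ge j$ and use \eqref{eq:p}. Since $\alpha\le a$ and $\alpha\le\min\{a,L\}+2b$,
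\[
\sum_{k>j}\xi_k\le\Big(\frac{\alpha+4a}\kappa+\frac{b^2+2\alpha b}{\kappa\zeta}\Big)\xi_j\le5\Gamma\xi_j .
\]
Now apply Lemma~\ref{lem:sum}.

\paragraph{Part (b).} Let $S=\sum_{k>j}\xi_k$. Sum \eqref{eq:one}, using \eqref{eq:p}, Cauchy--Schwarz and $\sum_{k\ge j}s_k^2\le\xi_j/\zeta$. This gives $S\le(\frac a{2\kappa}+\frac L{2\zeta})\xi_j+B\sqrt{\xi_jS}$. Apply \eqref{eq:Phi} and Lemma~\ref{lem:sum}.

\paragraph{Part (c).} Here $\nabla f(x_k)=z_k-a_kh_k$. Convexity and $\|x_{k+1}-\bar x_{k+1}\|\le\|x_k+h_k-\bar x_k\|$ give
\[
\xi_k\le\Exp\ve{z_k-a_kh_k}{x_k-\bar x_k}\le\tfrac{a_k}2(D_k-D_{k+1}+s_k^2)+\beta s_k\sqrt{\xi_k/\kappa}.
\]
Summing as before yields $\sum_{k=j}^{K-1}\xi_k\le\Phi(\frac a{2\kappa}+\frac a{2\zeta})\xi_j$. Apply Lemma~\ref{lem:sum} to $\xi_0,\dots,\xi_{K-1}$.\qed

\subsection{Proof of Theorem \ref{thm:RC}}

Condition on everything before the draw of $i$. Write $x=x_k$, $g=\nabla f(x)$ and $F=f(x)-f^*$. Let $h=\Proj_X(x-\omega_k(g-z_k))-x$, so that outcome $i$ leads to $x+h^{(i)}e_i$. Denote the resulting decrease of $f$ by $\delta^{(i)}$, and put
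\[
\delta=\sum_i\delta^{(i)}=n\big(f(x)-\Exp_if(x_{k+1})\big).
\]
With $v=z_k-h/\omega_k$ we have
\begin{equation}\label{eq:VI}
(g^{(i)}-v^{(i)})(y^{(i)}-x^{(i)}-h^{(i)})\ge0\qquad\text{for all }y\in X\text{ and all }i.
\end{equation}
Moreover, $\delta^{(i)}\ge\zeta(h^{(i)})^2$ and $-g^{(i)}h^{(i)}\le\delta^{(i)}+\frac{L_c}2(h^{(i)})^2$. Hence, for any $v$ satisfying \eqref{eq:VI},
\begin{equation}\label{eq:rc}
F\le\ve g{x-\bar x}\le\delta+\tfrac{L_c}2\|h\|^2+\ve v{x+h-\bar x}.
\end{equation}

\paragraph{Part (a).} Suppose that $v^{(i)}h^{(i)}>0$. Convexity and descent give $g^{(i)}h^{(i)}<0$, so $g^{(i)}$ and $g^{(i)}-v^{(i)}$ have the same strict sign. We may then replace $v^{(i)}$ by $0$ without affecting \eqref{eq:VI}. So we can assume $v^{(i)}=-\alpha_ih^{(i)}$ with $0\le\alpha_i\le\hat a$ for all $i$.

Taking $y=x$ in \eqref{eq:VI} shows $\alpha_i(h^{(i)})^2\le\delta^{(i)}+\frac{L_c}2(h^{(i)})^2$. If $\alpha_i\ge L_c$, this gives $(v^{(i)})^2\le2\hat a\delta^{(i)}$. Otherwise $(v^{(i)})^2\le\min\{\hat a,L_c\}^2\delta^{(i)}/\zeta$.

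Since $\ve vh\le0$, the last term in \eqref{eq:rc} is at most $\|v\|\sqrt{F/\kappa}\le\frac F2+\frac{\|v\|^2}{2\kappa}$. Therefore $F\le\Gamma_c\delta$, which proves (a).

\paragraph{Part (b).} Use $v=z_k-ah$ in \eqref{eq:rc}, together with $\|z_k\|\le\beta\|h\|$ and
\[
\Exp_i\|x_{k+1}-\bar x_{k+1}\|^2\le\|x-\bar x\|^2+\tfrac1n\big(2\ve h{x-\bar x}+\|h\|^2\big).
\]
With $\delta_k$ and $D_k$ as in the previous proof, taking expectations gives
\[
\xi_k\le n\Big(1+\frac{(L_c+2\beta-a)_+}{2\zeta}\Big)\delta_k+\frac{na}2(D_k-D_{k+1})+B\sqrt{n\delta_k\xi_k}.
\]
Sum over $j\le k<K$ and add the inequality $\xi_K\le n\xi_K$. Then $S=\sum_{k=j}^K\xi_k$ satisfies $S\le nA_c\xi_j+B\sqrt{n\xi_jS}$. By \eqref{eq:Phi}, Lemma~\ref{lem:sum} applies with $c=n\Phi(A_c)-1$.\qed

\subsection{Proof of Theorem \ref{thm:low}}

Under \eqref{eq:adm} we have $a/\kappa\ge2$ if $\beta\le a$, and $\beta^2/(\kappa\zeta)\ge1$ otherwise. The upper bounds therefore follow from Theorem~\ref{thm:R}.

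Call a quantity $G$ \emph{attained} if deterministic runs show that $T(\varepsilon)\gtrsim G\log(1/\varepsilon)$ for all $\varepsilon\le\frac12$. It suffices to attain each term of $\Gamma$. A run with $\xi_k=(1-t)^k\xi_0$ and $t\le\frac34$ attains $1/t$.

\subsubsection*{Step 1: Three runs with constant step size}

\emph{The term $\hat a/\kappa$.} Take $f(x)=\kappa x^2$ on $\R$, $\omega=1/a$, $h_k=-2\kappa x_k/\hat a$ and $z_k=-\beta h_k$. The decrease is $(\hat a-\kappa)h_k^2\ge\zeta h_k^2$, and $1-t=(1-2\kappa/\hat a)^2$. As $\hat a/\kappa\ge4$, absolute constants are attained too.

\emph{The term $L/\zeta$.} We may assume $t=6\zeta/L\le\frac34$. Put $\rho=\sqrt{1-t}$ and $a'=\min\{a,L/4\}$, and let
\[
f(x)=\tfrac L2\|x\|^2-\tfrac{a'\rho}2(x^{(1)}+x^{(2)})^2,\qquad X=\R^2_+ .
\]
The eigenvalues of the Hessian lie in $[L/2,L]$, so both assumptions hold. An exact step of size $1/a'$ maps $e_1$ to $\rho e_2$ and $e_2$ to $\rho e_1$. The decrease is $tf(e_1)\ge\frac38tL\ge\zeta(1+\rho^2)$. By homogeneity the run continues indefinitely.

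\emph{The term $\beta^2/(\kappa\zeta)$.} If $\beta<8\max\{\kappa,\zeta\}$, this term is $O(\hat a/\kappa+L/\zeta)$. Otherwise put $s=4\kappa/\beta\le\frac12$ and $t=\zeta s^2/\kappa\le s$. There is $\lambda\in\mathbb C$ with $|\lambda|^2=1-t$ and $|\lambda-1|=s$. Take $f(x)=\kappa|x|^2$ on $\mathbb C=\R^2$, $x_k=\lambda^k$ and $1/\omega=\min\{a,\beta/2\}$. Then $z_k=2\kappa x_k+h_k/\omega$ satisfies \eqref{eq:F1} and \eqref{eq:F2}, and \eqref{eq:F3} holds with equality.

This proves the statement for constant step sizes.

\subsubsection*{Step 2: Reduction of the remaining term to schedules}

It remains to attain $b\min\{a,L\}/(\kappa\zeta)$. Rescale $f$ so that $L=8$. Then replace $a$ by $\min\{a,\frac12\}$, which only shrinks the class of runs. It now suffices to attain $ab/(\kappa\zeta)$. By Step 1 we may assume
\[
C\zeta\le b\le a/C
\]
for a large absolute constant $C$. In the constructions below, hidden constants do not depend on $C$. Put $\sigma=7\sqrt\kappa\le3b$.

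A \emph{schedule} has a slope vector $\bs\in\R^d_{++}$ and states $(w_k,\phi_k,r_k)$, $0\le k\le K$, with $w_k\in\R^d_+$, $\phi_k>0$ and $r_k\ge\sqrt{\phi_k}$. Step $k$ has a size $\omega_k\ge1/a$, an error $z_k\in\R^d$ and a \emph{force} $u_k\in\R^d$. With
\[
V_k=\ve\bs{w_k}+\phi_k,\qquad H_k=\|w_{k+1}-w_k\|^2+r_k^2+r_{k+1}^2,
\]
we require:
\begin{itemize}
\item[(S1)] $w_{k+1}=[w_k-\omega_k(\bs-u_k-z_k)]_+$;
\item[(S2)] $\max\{r_k,r_{k+1}\}\le\omega_k\sqrt{\phi_k}$, and $\ve{u_k}{w_{k+1}-w}\le r_{k+1}\sqrt{\phi_k}$ for all $w\in\{0,w_0,\dots,w_K\}$;
\item[(S3)] $\kappa(\|w_k\|^2+r_k^2)\le\ve\bs{w_k}$;
\item[(S4)] $\|z_k\|^2\le\beta^2H_k$ and $V_k-V_{k+1}\ge\zeta H_k$.
\end{itemize}
The next lemma shows that the forces can be supplied by the constraint set.

\begin{lemma}\label{lem:lift}
For every schedule there are a problem satisfying Assumptions~\ref{as:wsc} and~\ref{as:L} with $L=8$ and a run of FDM with $\xi_k=V_k$.
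\end{lemma}
\begin{proof}
In a separate space with orthonormal basis $e_0,\dots,e_{K+1}$, put $y_k=r_ke_k$ and $g_k=2\sqrt{\phi_k}(e_k-e_{k+1})$. Add the triple $(y_*,g_*,\phi_*)=(0,0,0)$. For distinct indices $j,k$ we have $\ve{g_k}{y_j}\le0$, $\ve{g_k}{y_k}\ge2\phi_k$ and $\frac1{16}\|g_j-g_k\|^2\le\phi_j+\phi_k$. Hence
\[
\phi_j\ge\phi_k+\ve{g_k}{y_j-y_k}+\tfrac1{2L}\|g_j-g_k\|^2 .
\]
By the interpolation theorem of \cite{THG}, these inequalities imply that there is a convex function $\varphi$ with $L$-Lipschitz gradient such that $\varphi(y_k)=\phi_k$ and $\nabla\varphi(y_k)=g_k$ for all indices. In particular $\varphi\ge\varphi(0)=0$.

Let $f(w,y)=\ve\bs w+\varphi(y)$, $x_k=(w_k,y_k)$ and $X=\operatorname{conv}\{0,x_0,\dots,x_K\}$. By (S3), $X$ lies in the convex set $\{\kappa\|x\|^2\le\ve\bs w\}$. So $f^*=0$ and Assumption~\ref{as:wsc} holds.

To verify \eqref{eq:F1} with error $(z_k,0)$, put $\nu=(z_k,0)-\nabla f(x_k)-h_k/\omega_k$. We need $\ve\nu{x-x_{k+1}}\le0$ for each of the points $x=(w,y)\ne x_{k+1}$ that generate $X$. By (S1), the $w$-part of this product is at most $\ve{u_k}{w_{k+1}-w}$. The $y$-part of $\nu$ is
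\[
-(2\sqrt{\phi_k}-r_k/\omega_k)e_k+(2\sqrt{\phi_k}-r_{k+1}/\omega_k)e_{k+1}.
\]
Both brackets are at least $\sqrt{\phi_k}$, so this part contributes at most $-r_{k+1}\sqrt{\phi_k}$. The total is nonpositive by (S2). Finally, $\|h_k\|^2=H_k$, so (S4) gives \eqref{eq:F2} and \eqref{eq:F3}.
\end{proof}

\subsubsection*{Step 3: One slow stage}

We construct a schedule, called a \emph{stage}, that has $\gtrsim ab/(\kappa\zeta)$ steps, starts with $\ve\bs{w_0}=1$ and $V_0\le2$, and satisfies
\begin{equation}\label{eq:stage}
V_k\ge V_0-\tfrac14,\qquad\ve\bs{w_k}\ge\tfrac12,\qquad\|w_k\|\le3/\sigma,\qquad r_k\le1/\sigma .
\end{equation}
These bounds imply (S3). We specify the steps and let (S1) determine $w_{k+1}$. We define $\phi_{k+1}$ by
\begin{equation}\label{eq:loss}
V_{k+1}=V_k-\gamma\sigma^2\omega_k,
\end{equation}
where $0<\gamma\le\frac14$ is chosen below. Unless stated otherwise, $r_k=\sqrt{\phi_k}$. A step is \emph{free} if $u_k=z_k=0$. The \emph{duration} of a group of steps is the sum of their sizes.

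The first coordinate $w^{(0)}$ has slope $\sigma$. We analyze it without the positive part in (S1), and then check that it stays positive.

\paragraph{Case 1: $\beta\ge\sigma$.} Here $b\asymp\beta$. Take $d=1$, no forces, and
\[
m=\lceil4a/\beta\rceil,\qquad\tau=m/a\in[4/\beta,5/\beta],\qquad E=\sigma^2\tau,\qquad\gamma=3\zeta\tau .
\]
For large $C$, both $E$ and $\gamma$ are at most $\frac14$. Start with $\phi_0=E$. A round consists of $m$ free steps of size $1/a$, followed by one step of size $\tau$ with error $2(1-\gamma)\sigma$.

The free steps lower $w$ by $\sigma\tau$ and raise $\phi$ to $(2-\gamma)E$. The last step raises $w$ by $(1-2\gamma)\sigma\tau\ge2\sigma/\beta$, so its error is allowed, and it returns $\phi$ to $E$. Since $E\le\phi_k\le2E$ and $2\le\omega_k\le\tau$, condition (S2) holds and
\[
H_k\le\sigma^2\omega_k^2+4E\le3\sigma^2\tau\omega_k .
\]
With \eqref{eq:loss}, this gives (S4).

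Each round lowers $V$ by $2\gamma E$. We make $\lfloor1/(8\gamma E)\rfloor$ rounds. Then $\frac12\le\sigma w_k=V_k-\phi_k\le2$, so \eqref{eq:stage} holds. The number of steps is $\gtrsim m/(\gamma E)\asymp ab/(\kappa\zeta)$.

\paragraph{Case 2: $\beta<\sigma$.} Here $b\asymp\sigma$, and we use forces instead of errors. Forcing $w^{(0)}$ is cheap only when $\phi$ is large, while short free steps are cheap only when $\phi$ is small. We move between these situations by storing part of $V$ in a chain of further coordinates.

Put $M=1024$, $\Lambda=32(M+1)$ and $E_\ell=M^{-\ell}$. Choose $d\ge1$ with $\sigma/a\le E_d<M\sigma/a$. For $0\le\ell<d$, give $w^{(\ell)}$ the slope $\sigma_\ell=2^{-\ell}\sigma$, so that $\|\bs\|^2\le\frac43\sigma^2$, and set
\[
\tau_\ell=16^{-\ell}/\sigma,\quad U_\ell=\Lambda4^\ell\sigma,\quad R_\ell=128\Lambda4^{-\ell},\quad\Delta_\ell=\sigma_\ell\tau_\ell U_\ell=\Lambda8^{-\ell}\sigma .
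\]
Since $M^\ell\le a/\sigma$, we have $\tau_\ell\ge1/a$ and $128^\ell\sigma\le\sigma^{0.3}$. For large $C$ the latter bound gives
\begin{equation}\label{eq:small}
\Delta_\ell\le\tfrac12E_{\ell+1},\qquad R_\ell\le\tfrac12\tau_\ell\sqrt{E_{\ell+1}} .
\end{equation}

A \emph{raise} of level $\ell$ is a pair of steps of size $\tau_\ell$. The first has force $U_\ell e_\ell$ and ends with $r=R_\ell$, and the second is free. A \emph{drop} is the same with force $-U_\ell e_\ell$. Let $Q_\ell=\phi+\sum_{j\ge\ell}\sigma_jw^{(j)}$.

In a step of size $\omega$, an unforced coordinate $j$ lowers $\ve\bs w$ by an amount in $[0,\sigma_j^2\omega]$, and by exactly $\sigma^2\omega$ if $j=0$. With \eqref{eq:loss} and $4\sigma^2\tau_\ell\le\Delta_\ell/2$, this gives three facts.
\begin{itemize}
\item[(i)] If $\ell\ge1$ and coordinates $0,\dots,\ell-1$ are unforced, a step increases $Q_\ell$ by an amount in $[0,2\sigma^2\omega]$.
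\item[(ii)] After either step of a raise of level $\ell$, $\phi$ is below its value before the raise by an amount in $[\Delta_\ell/2,\Delta_\ell]$.
\item[(iii)] A drop of level $\ell\ge1$ never decreases $\phi$. It reduces $\sigma_\ell w^{(\ell)}$ by at least $\Delta_\ell$, or to zero.
\end{itemize}

We define procedures $P_d,\dots,P_1$ recursively. The procedure $P_d$ makes $m=\lfloor aE_d/(4\sigma^2)\rfloor$ free steps of size $1/a$. For $1\le\ell<d$, the procedure $P_\ell$ is:
\begin{enumerate}
\item Repeat $M$ times: raise level $\ell$ as long as $\phi>E_{\ell+1}$, and then call $P_{\ell+1}$.
\item Drop level $\ell$ until $w^{(\ell)}=0$.
\end{enumerate}

\emph{Claim.} Suppose $P_\ell$ starts with $E_\ell/2\le\phi\le E_\ell$ and $w^{(j)}=0$ for $j\ge\ell$. Then it ends with these coordinates equal to zero, its duration is at most $(\frac14+2^{-\ell-1})E_\ell/\sigma^2$, and $E_\ell/2\le Q_\ell\le2E_\ell$ throughout.

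By (i), the bounds on $Q_\ell$ hold as long as the elapsed duration is at most $E_\ell/(2\sigma^2)$. This settles $\ell=d$. For $\ell<d$, assume the claim for $\ell+1$ and follow the phases of $P_\ell$ in order.

By (ii) and \eqref{eq:small}, a raising phase that starts with $\phi\ge E_{\ell+1}/2$ ends with $E_{\ell+1}/2\le\phi\le E_{\ell+1}$. The claim therefore applies to the next call, which returns with $\phi=Q_{\ell+1}\ge E_{\ell+1}/2$.

By (ii) and (iii), a raising or dropping phase that starts with $Q_\ell\le2E_\ell$ contains at most $4E_\ell/\Delta_\ell$ pairs of steps. Its duration is at most $8\cdot2^{-\ell}E_\ell/(\Lambda\sigma^2)$. There are $M+1$ such phases and $M$ calls, and their duration bounds add up to
\[
2^{-\ell-2}\frac{E_\ell}{\sigma^2}+M\Big(\frac14+2^{-\ell-2}\Big)\frac{E_{\ell+1}}{\sigma^2}=\Big(\frac14+2^{-\ell-1}\Big)\frac{E_\ell}{\sigma^2}\le\frac{E_\ell}{2\sigma^2}.
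\]
So each successive phase does start with $Q_\ell\le2E_\ell$, and the claim follows.

The stage starts at $w=e_0/\sigma$, $\phi=2E_1$ and $r=R_0$. A round raises level $0$ as long as $\phi>E_1$, and then calls $P_1$. By the same estimates, a round has duration at most $1/\sigma^2$ and keeps $E_1/2\le Q_1\le2E_1$.

We make $\lfloor1/(4\gamma)\rfloor$ rounds. Then $V\ge V_0-\frac14$ and $\sigma w^{(0)}=V-Q_1\ge\frac34$. At all times $0\le\sigma_\ell w^{(\ell)}\le2E_\ell$ for every $\ell$, and $r\le R_0\le1/\sigma$. Thus \eqref{eq:stage} holds.

We next check (S2). In $P_d$ we have $E_d/2\le\phi\le2E_d$ and $\omega\ge2$, which suffices. During a raise or drop of level $\ell$ we have $E_{\ell+1}/2\le\phi\le2E_\ell$ and $\sqrt\phi\le r\le R_\ell$. The first part of (S2) then follows from \eqref{eq:small}. The second part follows from
\[
U_\ell\cdot2E_\ell/\sigma_\ell=2\Lambda128^{-\ell}=\tfrac12R_\ell\sqrt{E_{\ell+1}} .
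\]

Finally we check (S4). In $P_d$ we have $H_k\le2\sigma^2/a^2+4E_d=O(\sigma/a)$. At level $\ell$ we have $H_k\le\tau_\ell^2(U_\ell+2\sigma)^2+2R_\ell^2=O(16^{-\ell})$. Hence $H_k\le C_1\sigma\omega_k$ at every step, for an absolute constant $C_1$. Choose $\gamma=C_1\zeta/\sigma$, which is at most $\frac14$ for large $C$. Then \eqref{eq:loss} gives (S4).

Each round has at least $M^{d-1}m\gtrsim a/\sigma^2$ steps. The stage therefore has $\gtrsim a/(\gamma\sigma^2)\asymp ab/(\kappa\zeta)$ steps.

\subsubsection*{Step 4: Joining stages}

Conditions (S1)--(S4) are preserved if $\bs,w,r,u,z$ are multiplied by $2^{-i}$ and $\phi$ by $4^{-i}$. Place such copies of the stage, for $i=0,\dots,I$, on disjoint sets of coordinates. The combined slope vector has $\|\bs\|\le\frac43\sigma$. During one copy, the coordinates of the others stay at zero by (S1). We join copy $0$ to copy $1$; the later joins are obtained by scaling.

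Move $(w,\phi)$ along the segment from the last state of copy $0$ to the first state of copy $1$, in
\[
m'=\lfloor\max\{\beta,\sigma\}/(4\sigma^2)\rfloor\asymp b/\sigma^2
\]
equal increments. Use a step size $\omega$ as large as needed, and put $v=\bs+(w_{k+1}-w_k)/\omega$. For large $\omega$, the first part of (S2) holds and $\|v\|\le2\sigma$.
\begin{itemize}
\item In Case 1 take $z_k=v$, $u_k=0$ and $r=\sqrt\phi$. The error is allowed because $\|w_{k+1}-w_k\|\ge1/(2\sigma m')\ge2\sigma/\beta$.
\item In Case 2 take $u_k=v$, $z_k=0$, and $r=R_0$ at the intermediate states. There are finitely many states, all with $w\ge0$. So for large $\omega$ we have $\ve v{w_{k+1}-w}\le\ve\bs{w_{k+1}}+1\le3$. Also $r_{k+1}\sqrt{\phi_k}\ge\frac12R_0\sqrt{E_1/2}\ge3$, and (S2) follows.
\end{itemize}
In both cases $H_k=O(\sigma^2/b^2)$, while $V_k-V_{k+1}\ge1/(2m')\gtrsim\sigma^2/b$. As $\zeta\le b/C$, condition (S4) holds. Condition (S3) follows from $\ve\bs w\ge\frac14$ and $\kappa(\|w\|^2+r^2)\le\frac{10}{49}$. Within a copy, (S2) remains valid, because on its coordinates every new $w$ is a convex combination of $0$ and its own states.

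At the end of copy $I$ we have made $\gtrsim(I+1)ab/(\kappa\zeta)$ steps, and $V\ge\frac34\,4^{-I}V_0$. Choose the largest $I$ with $\varepsilon\le\frac12\,4^{-I}$ and apply Lemma~\ref{lem:lift}. This attains $ab/(\kappa\zeta)$.\qed

\subsection{Proof of Theorem \ref{thm:exact}}

Put
\[
t=(1+\eta)^2/N,\quad q=1-t,\quad s=\sqrt{t\kappa/\zeta},\quad\theta=\beta s,\quad\mu=\theta+\tfrac a2(t+s^2).
\]
With $A=\frac a{2\kappa}+\frac a{2\zeta}$ we have $\mu=\kappa(B\sqrt t+At)$ and $B/\sqrt N+A/N=1$. Hence
\[
(1+\eta)\kappa\le\mu\le(1+\eta)^2\kappa\le\min\{a/2,\ a\kappa/\zeta\}.
\]
In particular $t+s^2\le1$, $\theta\le a/2$ and $t\mu\le as^2$.

\paragraph{Two model sequences.} For a sequence $(x_k)$ in a Hilbert space, set $g_k=\theta x_k-ah_k$ and $y_k=x_k-g_k/L$. We say that it has \emph{speed} $\rho$ if, for all $j,k$,
\begin{equation}\label{eq:speed}
\|x_k\|^2=q^k,\qquad\|h_k\|^2=\rho^2q^k,\qquad\ve{g_k}{y_j}\le\ve{g_j}{y_j}.
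\end{equation}
The first two conditions imply $-\ve{x_k}{h_k}=\frac12(t+\rho^2)q^k$.

The sequence $x_k=q^{k/2}e_k$ in $\ell_2$ has speed $\sqrt{1+q}>s$. Indeed, $L\ge4a$ gives $\ve{g_j}{y_j}\ge\frac38(a+\theta)q^j$ and $\ve{g_{j+1}}{y_j}\le\frac14(a+\theta)q^j$. All other products $\ve{g_k}{y_j}$ are nonpositive.

For a slower sequence, take
\[
g_k=\sqrt t\sum_{i\ge k}q^{i/2}e_i,\qquad x_k=\frac1{a+\theta}\sum_{i\ge0}\Big(\frac a{a+\theta}\Big)^ig_{k+i}.
\]
Then $g_k=\theta x_k-ah_k$ and $\ve{g_j}{g_k}=q^{\max\{j,k\}}$. The vector $y_j$ is a nonnegative combination of the $g_i$ with $i\ge j$, which gives the inequality in \eqref{eq:speed}. Also, $x_{k+1}$ is $\sqrt q$ times the shift of $x_k$. After normalization, the sequence therefore has some speed $\rho$.

Moreover, $\ve{g_0}{x_1}=\ve{g_1}{x_1}=q\ve{g_0}{x_0}$, so
\[
a\rho^2\le-\ve{g_0}{h_0}=t\ve{g_0}{x_0}=t\big(\theta+\tfrac a2(t+\rho^2)\big).
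\]
The reverse inequality $as^2\ge t\mu$ holds for $s$. Subtracting the two shows that $\rho\le s$.

An orthogonal sum of the two sequences with weights $\sqrt\lambda$ and $\sqrt{1-\lambda}$ again satisfies \eqref{eq:speed}. We choose $\lambda\in[0,1]$ so that its speed is $s$.

\paragraph{The function.} For this sequence $\ve{g_0}{x_0}=\mu$ and $\|g_0\|^2\le2\theta^2+2a^2s^2\le6\mu a\kappa/\zeta$. Put $\kappa'=\kappa/(1-2\kappa/L)$. Since $2\kappa/L\le\eta/8$ and $\eta\le1$,
\[
\ve{g_0}{y_0}\ge\mu(1-\tfrac38\eta)\ge\kappa(1+\eta)(1-\tfrac38\eta)\ge\kappa' .
\]
In particular $\|y_0\|\le\|x_0\|=1$. All inner products among $x_j,g_j,y_j$ scale as $q^j$, so $\ve{g_j}{y_j}\ge\kappa'\|y_j\|^2$ for every $j$.

On the span of $x_0,\dots,x_{K+1}$, define
\[
\psi(y)=\max\Big\{\kappa'\|y\|^2,\ \max_{k\le K}\ve{g_k}y\Big\},\qquad f(x)=\min_y\Big\{\psi(y)+\tfrac L2\|x-y\|^2\Big\}.
\]
The Moreau envelope $f$ is convex with $L$-Lipschitz gradient. It satisfies $f(0)=0$ and $f(x)\ge\kappa\|x\|^2$, because $\kappa\|\cdot\|^2$ is the envelope of $\kappa'\|\cdot\|^2$.

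For $j\le K$ we have $\psi(y_j)=\ve{g_j}{y_j}$ and $g_j\in\partial\psi(y_j)$. Hence $\nabla f(x_j)=g_j$ and $f(x_j)=\ve{g_j}{y_j}+\|g_j\|^2/(2L)=q^jf(x_0)$. With $z_k=\theta x_k$, conditions \eqref{eq:F1} and \eqref{eq:F2} hold. Finally, $f(x_k)-f(x_{k+1})\ge t\kappa q^k=\zeta\|h_k\|^2$.\qed

\subsection{Proof of Theorem \ref{thm:RClow}}

For each term $G$ of $\Gamma_c$ we give a step from $x_0=\mathbf1$ with $1-\xi_1/\xi_0=O(1/(nG))$. Note that an unconstrained coordinate step $-\nabla_if/\alpha$ satisfies the error condition whenever $0<\alpha\le\hat a$: take $1/\omega_0=\min\{a,\alpha\}$.

For $f(x)=\kappa\|x\|^2$ and $\alpha=\hat a$, the descent condition follows from \eqref{eq:adm}. The relative decrease is at most $4\kappa/(n\hat a)$. This covers the terms $2\hat a/\kappa$ and $2$.

For $L_c/\zeta$ we may assume $L_c\ge8\zeta$. Take $f(x)=\frac{L_c}2\|x\|^2$ on $[-\rho,1]^n$, where $\rho=\sqrt{1-8\zeta/L_c}$. A long exact step moves the chosen coordinate to $-\rho$ and decreases $f$ by $4\zeta\ge\zeta(1+\rho)^2$. The relative decrease is $8\zeta/(nL_c)$.

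For the last term put $\ell=\min\{\hat a,L_c\}$. We may assume $\zeta\le\hat a/2$, since otherwise this term is at most $2\hat a/\kappa$. Take
\[
f(x)=\kappa\|x\|^2+\tfrac\lambda2\big\|x-\tfrac1n\mathbf1\mathbf1^Tx\big\|^2
\]
on $\R^n$, with $\lambda\ge0$ chosen so that the diagonal entries of the Hessian equal $\ell$. Then $\nabla f(x_0)=2\kappa\mathbf1$. For $\alpha=\ell/2+\zeta\le\hat a$, the decrease is exactly $\zeta\|h_0\|^2=\zeta(2\kappa/\alpha)^2$. The relative decrease is at most $16\kappa\zeta/(n\ell^2)$.\qed

\end{document}
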